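# e-CONVERGENCE AND THE DEGREE OF PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the proper functions that are e-limits of polynomials of bounded degree, and we bound from below the degree needed at a nondegenerate corner of the feasible set. For a linear program over the unit simplex of $R^n$, the least degree is exactly $2^n$.

## INTRODUCTION

Attouch and Wets [1] observed that barrier and penalty methods converge for a common reason: their unconstrained objectives e-converge (epi-converge) to the function that represents the problem. For the problem

$$(1.1)\qquad \text{Minimize } g_0(x)\quad\text{subject to}\quad g_i(x)\le 0,\ i=1,\dots,m,\qquad h_j(x)=0,\ j=1,\dots,k,$$

with continuous data, this function $f$ equals $g_0$ on the feasible set $S$ and $+\infty$ elsewhere. If the data are polynomials, the usual penalty for an equation is a polynomial of fixed degree. An inequality, however, is handled by a case distinction such as $\max(0,g_i)$.

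Our aim is to find out when e-convergence allows us to dispense with the case distinctions, and at what price. The question arises from the gap between e-convergence and pointwise convergence exhibited in [1, sect. 4]. For instance, the quartics

$$\nu^3\,[z^2-v(1-v)/\nu]^2$$

vanish on ellipses that flatten onto a segment, and they e-converge to the indicator function of that segment. Their pointwise limit is finite at the two endpoints only.

Call the *e-degree* of $f$ the least $d$ for which $f$ is an e-limit of polynomials of degree at most $d$. In section 2, we show that a proper lower semicontinuous function has finite e-degree if and only if it is either a polynomial or a semialgebraic function whose domain has empty interior. Section 3 gives explicit penalty functions for affine constraints.

Sections 4 and 5 contain the main result. Suppose that $k\ge1$, that the data are analytic near a feasible point where $\mu$ inequalities are active, and that the gradients of the active constraints are linearly independent there. Then the e-degree $d$ satisfies

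$$d(d-1)^{k-1}\ \ge\ 2^{\mu+1}.$$

A similar bound holds for piecewise rational functions. It follows that a linear program over the unit simplex has e-degree $2^n$. A linear program in standard form with $k\geq 1$ independent equations and a nondegenerate vertex has e-degree between $2^{n/k-1}$ and $2^{n/k+2}$.

Sections 6 and 7 compare slack variables with multipliers, for polynomial problems without equations whose $m$ inequalities meet in a nondegenerate corner. Among polynomial schemes of bounded total degree, one with a single slack variable needs degree exactly $2^{m+1}$ in that variable. One with a single multiplier needs degree exactly $2m$.

The closest earlier work concerns exact representations. Motzkin [2] proved that every semialgebraic set is the projection of an algebraic set in one more dimension, and Pecker [3] gave simpler, explicit equations. Our repeated squaring is a variant of their constructions. That exact projections onto an orthant require exponential degree is known: it follows from the divisibility properties of sums of signs of polynomials [4], [5], on which we also rely. Rabin [6] showed that verifying $m$ independent linear inequalities takes $m$ sign tests. Ferrarotti, Fortuna and Wilson [7] approximated germs of closed semialgebraic sets of positive codimension by algebraic germs, to any prescribed order.

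The exact lower bounds do not by themselves apply to limits. An approximating function need have no corner at all, and the segment above is a limit of algebraic sets without being algebraic. To our knowledge, the classification and the degree bounds for e-limits are new. They concern schemes of bounded degree, and say nothing about logarithmic barriers or exponential penalties.

## 2. e-LIMITS OF POLYNOMIALS

Recall that $f_\nu\to_e f$ if, for every $x$, all sequences $x_\nu\to x$ satisfy $\liminf f_\nu(x_\nu)\ge f(x)$, and some sequence $x_\nu\to x$ satisfies $\limsup f_\nu(x_\nu)\le f(x)$. The latter is called a *recovery sequence*. The first condition implies that

(2.1) *a compact subset of $R^{n+1}$ that misses* epi $f$ *misses* epi $f_\nu$ *for all large $\nu$.*

Under e-convergence, the lower semicontinuous (l.sc.) extended real-valued functions form a compact metrizable space, in which increasing sequences converge to their suprema [8, ch. 4 and 7]. Let $E_d$ be the closure in this space of the polynomials of degree at most $d$. A function is *proper* if it is never $-\infty$ and somewhere finite. It is *semialgebraic* if its epigraph is. For standard facts about semialgebraic sets we refer to [9].

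All our penalty functions are built from one polynomial. For $0<\varepsilon<1$ let $\varepsilon_i=\varepsilon^{3^i}$. For $z\in R$ and $u\in R^q$, put

$$(2.2)\qquad p_0=z,\qquad p_i=p_{i-1}^2-\varepsilon_iu_i,\qquad p^\varepsilon(z,u)=p_q .$$

If $u\ge0$, then

$$(2.3)\qquad p^\varepsilon(\pm\rho^\varepsilon(u),u)=0,\quad\text{where}\quad \rho^\varepsilon(u)=\sqrt{\varepsilon_1u_1+\sqrt{\varepsilon_2u_2+\dots+\sqrt{\varepsilon_qu_q}}}\,,$$

with $\rho^\varepsilon=0$ if $q=0$. The function $\rho^\varepsilon$ is continuous and tends to $0$ with $\varepsilon$, uniformly on bounded sets. In the other direction,

(2.4) *if $\varepsilon\to0$, $u^\varepsilon\to u$ and $p^\varepsilon(z^\varepsilon,u^\varepsilon)^2=O(\varepsilon_{q+1})$, then $z^\varepsilon\to0$ and $u\ge0$.*

Indeed, $p_i^2=O(\varepsilon_{i+1})$ gives $p_i=o(\varepsilon_i)$, and hence $p_{i-1}^2=\varepsilon_i(u_i+o(1))$. Thus $u_i\ge0$ and $p_{i-1}^2=O(\varepsilon_i)$, and we conclude by descending induction.

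We can now describe the limits.

(2.5) *A proper l.sc. function $f$ has finite e-degree if and only if either $f$ is a polynomial, or $f$ is semialgebraic and* dom $f$ *has empty interior.*

Suppose first that polynomials $f_\nu$ of degree at most $d$ e-converge to $f$. If a subsequence has bounded coefficients, a further subsequence converges locally uniformly, and $f$ is a polynomial. Otherwise $\|f_\nu\|\to\infty$, and along a subsequence $f_\nu/\|f_\nu\|$ tends to a nonzero polynomial $h$. Then $f$ is infinite wherever $h\neq0$, so dom $f$ has empty interior.

To see that $f$ is semialgebraic, we use the theorem that a Hausdorff limit of compact fibers of a bounded semialgebraic set is semialgebraic [10], [11]. It applies to the epigraphs once they are carried to a sphere by stereographic projection and the pole is added. The coefficient space is made bounded in the same way.

For the converse, let $f$ be semialgebraic with a domain of empty interior. Choose a nonzero polynomial $h$ that vanishes on dom $f$. The function $r\mapsto\min\{0,\inf_{|x|\le r}f(x)\}$ is finite, monotone and semialgebraic, hence polynomially bounded. After adding a polynomial to $f$, we may therefore assume $f\ge0$.

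To a polynomial $Q(x,s)$ we associate the function

$$f_Q(x)=\inf\{s\ge0\mid h(x)=0,\ Q(x,s)=0\}.$$

We claim that $f_Q\in E_d$, where $d$ depends only on the degrees of $h$ and $Q$. For fixed $\lambda>0$ and $\theta\to\infty$, the polynomials

$$\theta h(x)^2+\lambda Q(x,\theta h(x)^2)^2$$

e-converge to the function that equals $\min_{s\ge0}[s+\lambda Q(x,s)^2]$ where $h(x)=0$, and $+\infty$ elsewhere. The liminf inequality holds because $\theta h^2$ is bounded along any sequence with bounded values. Recovery sequences exist because $h^2$ takes all small nonnegative values in every neighborhood of a zero of $h$. As $\lambda\uparrow\infty$ these limits increase to $f_Q$, which proves the claim.

The graph $\Gamma$ of $f$ over its domain is a finite union of sets $\{H_\alpha=0,\ U_\alpha>0\}$, where $H_\alpha(x,s)$ is a polynomial and $U_\alpha(x,s)$ is a vector of polynomials. For $\delta>0$, let

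$$Q_{\delta,\varepsilon}=\prod_\alpha p^\varepsilon(H_\alpha,\,U_\alpha-\delta),$$

with $\delta$ subtracted from each component. The degrees of these polynomials are bounded, so the associated functions $f_{Q_{\delta,\varepsilon}}$ lie in a single $E_d$. Let $f_\delta\in E_d$ be a cluster point of these functions as $\varepsilon\downarrow0$. By (2.4), every limit of zeros of the $Q_{\delta,\varepsilon}$ belongs to $\Gamma$. Hence $f_\delta\ge f$.

Now let $s=f(x)$ be finite, with $(x,s)$ in the set of index $\alpha$, and take $\delta$ so small that $U_\alpha(x,s)>\delta$. Since $\Gamma$ is a graph, there are $s'>s$ arbitrarily close to $s$ such that $H_\alpha(x,s')\ne0$ and $U_\alpha(x,\cdot)>\delta$ on $[s,s']$. For small $\varepsilon$, the function $|H_\alpha|-\rho^\varepsilon(U_\alpha-\delta)$ is nonpositive at $(x,s)$ and positive at $(x,s')$. By (2.3), $Q_{\delta,\varepsilon}(x,\cdot)$ has a zero in $[s,s']$. It follows that $f_\delta(x)\le s$.

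Thus $f_\delta\ge f$, with equality at any given point once $\delta$ is small. Since $f$ is l.sc., $f_\delta\to_e f$, and (2.5) is proved.

Pointwise limits are far more restricted. For a sequence $f_\nu$ of bounded degree, the linear functionals $\Lambda$ such that $\Lambda(f_\nu)$ has a finite limit form a subspace. The condition that evaluation at $x$ belongs to this subspace is a system of polynomial equations in $x$. The domain of a proper pointwise limit is therefore an algebraic set. For any other domain, the approximations in (2.5) must violate the equi-semicontinuity condition used in [1] to treat penalty methods.

## 3. PENALTY FUNCTIONS

To measure case distinctions as well as degree, we say that a continuous function $F:R^n\to\,]-\infty,+\infty]$ is of *type* $(b,d)$ if the following holds. There are at most $2^b$ *pieces* of the form $\{A_1>0,\dots,A_b>0\}$, whose union is dense in dom $F$. On each piece $F=P/Q$ with $Q>0$. The $A_j$, $P$ and $Q$ are polynomials of degree at most $d$, and may depend on the piece.

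A polynomial of degree $d$ is of type $(0,d)$. With polynomial data, the quadratic penalty function and the inverse barrier functions [1, (3.5), (3.6)] are of type $(m,d)$ for a fixed $d$.

(3.1) *Suppose that $g_0$ is a polynomial of degree at most $2$, that the constraints are affine, and that the $k\ge1$ equations have independent gradients. For $0\le b\le m$, the function $f$ is an e-limit of functions of type $(b,2^{q+1})$, where $q=\lceil (m-b)/k\rceil$. For $b=0$ these are polynomials.*

To see this, choose affine coordinates $(v,z)$ in which the constraints read $z=0$ and $u_i(v)\ge0$. Replace by $1$ any $u_i$ that vanishes identically. Distribute the first $m-b$ of the $u_i$ among $k$ vectors $U_1,\dots,U_k$ of length $q$, filling empty places with $1$. Let

$$(3.2)\qquad f^\varepsilon(v,z)=g_0(v,z)+\frac1{\varepsilon_{q+1}}\Big\{\sum_{j=1}^k p^\varepsilon(z_j,U_j(v))^2+\sum_{i>m-b}[\min(0,u_i(v))]^2\Big\}.$$

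This function has the stated type. We have $f^\varepsilon\ge g_0$, and by (2.4) a convergent sequence with bounded values has a feasible limit. At a feasible point $(v,0)$, the choice $z_j=\rho^\varepsilon(U_j(v))$ gives a recovery sequence. Hence $f^\varepsilon\to_e f$.

For the unit simplex $\{x\ge0,\ \sum x_i=1\}$, one squaring can be saved by a classical device. We have $x\ge0$ if and only if the elementary symmetric functions $e_1(x),\dots,e_n(x)$ are all nonnegative, since in that case $\prod(T+x_i)$ has no positive root. On the hyperplane, $e_1=1$. So we may use (3.2) with $q=n-1$ and without the last sum, taking for $u_i$ the restriction of $e_{i+1}$ to the hyperplane. Since $i+1\le2^i$, the degree of $p_i$ is still at most $2^i$. Consequently,

(3.3) *over the unit simplex of $R^n$, with $g_0$ of degree at most $2$, the e-degree of $f$ is at most $2^n$.*

## 4. SIGNS OF POLYNOMIALS AT A CORNER

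Let $u_1,\dots,u_\ell$ be analytic on a neighborhood $W$ of $\bar w\in R^N$. Suppose that they vanish at $\bar w$ and have independent gradients there.

Let $G=\{-1,1\}^\ell$, with identity denoted by $1$. The *characters* of $G$ are the functions $\sigma\mapsto\prod_{i\in I}\sigma_i$. They form a vector space over the field with two elements, and independence of characters is meant in that sense. A *frame* is a family of closed balls $B_\sigma\subset W$, $\sigma\in G$, of positive radius, such that $\operatorname{sgn}u_i=\sigma_i$ on $B_\sigma$ for all $i$.

The next statement is a uniform version of the usual construction of a fan of orderings, cf. [4], [9]. The uniformity is what allows us to treat limits.

(4.1) *For each $L$ there is a finite list of frames with the following property. Given at most $L$ nonzero polynomials of degree at most $L$, the list contains a frame such that*

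(i) *each of these polynomials has sign $\pm\psi(\sigma)$ throughout $B_\sigma$, where the character $\psi$ and the factor $\pm$ depend on the polynomial but not on $\sigma$;*

(ii) *polynomials whose characters are independent are algebraically independent.*

To verify this, complete the $u_i$ to analytic coordinates $u_1,\dots,u_N$ centered at $\bar w$. Choose positive weights $\omega_1,\dots,\omega_N$ that are linearly independent over the rationals. A nonzero polynomial $\pi$ is a convergent power series in $u$, with a unique term $cu^\alpha$ of least weight $\omega\cdot\alpha$. At the point with coordinates $u_i=\sigma_i\tau^{\omega_i}$, where $\sigma_i=1$ for $i>\ell$, we have

$$\pi=c\,\sigma^\alpha\tau^{\omega\cdot\alpha}(1+o(1))\qquad\text{as }\tau\downarrow0 .$$

For a fixed finite collection of polynomials, a small $\tau$ and small balls around these points give (i).

If some of the characters are independent, the corresponding exponents $\alpha$ are independent modulo $2$, and hence over the rationals. Distinct monomials in these polynomials then have lowest terms of distinct weights, and cannot cancel. This gives (ii).

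With the frame fixed, both properties survive small changes of the coefficients, the second by the Jacobian criterion for algebraic independence. We may normalize each polynomial to have norm one, and the finite list is then obtained by compactness.

Since a nontrivial character sums to zero over $G$, property (i) implies that for any points $w_\sigma\in B_\sigma$,

$$(4.2)\qquad \sum_{\sigma\in G}\operatorname{sgn}\pi(w_\sigma)\equiv0\pmod{2^\ell}.$$

We combine this with a theorem of Parusiński and Szafraniec [12], see also [5, Theorem 3.1].

(4.3) *If $X\subset R^N\times R^M$ is a real algebraic set, there are finitely many polynomials $\pi_i$ on $R^N$ such that, for every $w$, the Euler characteristic of the fiber $X_w$ equals $\sum_i\operatorname{sgn}\pi_i(w)$.*

The number and the degrees of the $\pi_i$ can be bounded in terms of $N$, $M$, and the number and degrees of the equations of $X$. It suffices to apply the theorem once, treating the coefficients of the equations as additional coordinates of $w$, and then to specialize them. Polynomials that become identically zero are discarded.

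## 5. THE LOWER BOUND

A feasible point $\bar x$ of (1.1) is a *corner of order* $\mu$ if the data are analytic near $\bar x$, exactly $\mu$ inequalities are active there, and their gradients together with those of the $h_j$ are linearly independent. We write $x=(v,z)$, where $z$ consists of $k$ coordinates for which $\partial h/\partial z$ is invertible at $\bar x$.

(5.1) *Suppose that $k\ge1$ and that (1.1) has a corner of order $\mu$. Let $f_\nu\to_e f$, where the $f_\nu$ are of a fixed type $(b,D)$ and their defining polynomials have degree at most $d$ in $z$, with $d\ge1$. Then*

$$2^{\mu-b+1}\le d\,(3d/2-1)^{k-1}.$$

*If $b=0$, then moreover $2^{\mu+1}\le d(d-1)^{k-1}$.*

One may always take $d=D$. The idea of the proof is to construct equations that have solutions over exactly one ball of a frame. By (4.2) and (4.3) they must then have many solutions, and Bézout's theorem limits their number.

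*The parameters.* Let the active inequalities be the first $\mu$. In a neighborhood $V$ of $\bar x=(\bar v,\bar z)$, the other inequalities hold strictly, and the equations amount to $z=\varphi(v)$ with $\varphi$ analytic.

We introduce parameters $w=(v,t,c,s)$. Here $t$ is a level for the objective, and $c\in R^k$, $s\in R$ describe the possibly empty ball

$$C(w)=\{z\mid |z-c|^2\le s\}.$$

Let $\bar w=(\bar v,g_0(\bar x),\bar z,0)$. Choose its neighborhood $W$ so small that $(v,z)\in V$ whenever $w\in W$ and $z\in C(w)$. Section 4 applies, with $\ell=\mu+2$, to the functions

$$u_i=-g_i(v,\varphi(v))\ \ (i\le\mu),\qquad u_{\mu+1}=t-g_0(v,\varphi(v)),\qquad u_{\mu+2}=s-|\varphi(v)-c|^2 .$$

For $w\in W$ and $z\in C(w)$, we have

$$(5.2)\qquad f(v,z)\le t\quad\Longrightarrow\quad z=\varphi(v)\ \text{ and }\ u_i(w)\ge0\ \text{ for all } i.$$

*The equations.* For a piece of $f_\nu$, put $A_0=tQ-P$. If $A_0,\dots,A_b$ are all positive at $(w,z)$, then $f_\nu(v,z)<t$. For a nonempty $J\subset\{0,\dots,b\}$ and $\lambda\in R^J$, define

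$$\Phi_{J,w}(z,\lambda)=\Big((A_j(w,z))_{j\in J},\ \sum_{j\in J}\lambda_j\nabla_zA_j(w,z)\Big).$$

Given a vector $\eta=(\eta_0,\dots,\eta_b)>0$ and a nonzero $a\in R^k$, let $X$ be the algebraic set of points $(w,z,\lambda,y)$ that satisfy

$$(5.3)\qquad \Phi_{J,w}(z,\lambda)=(\eta_J,a),\qquad y_j^2A_j(w,z)=1\ \ (j\notin J),\qquad y_*^2(s-|z-c|^2)=1 .$$

There is one such set for each piece and each $J$. Applied to all of them, (4.3) produces at most $L$ polynomials of degree at most $L$, where $L$ does not depend on $\nu$, $\eta$ or $a$. We fix the finite list of frames that (4.1) assigns to this $L$.

*The choice of $\nu$, $\eta$ and $a$.* For $\nu$ large, every frame in the list has three properties.

(a) If $\sigma\ne1$ and $w_\sigma=(v,t,c,s)$ is the center of $B_\sigma$, then $f_\nu(v,z)>t$ for all $z\in C(w_\sigma)$.

(b) If $w\in B_1$ and $|z-c|^2=s$, then $f_\nu(v,z)>t$.

(c) There are $w_1\in B_1$, $z^*\in C(w_1)$ and a piece of $f_\nu$ such that $A_0,\dots,A_b$ are positive at $(w_1,z^*)$.

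In (a) and (b), the triples $(v,z,t)$ form compact sets that miss epi $f$ by (5.2), so (2.1) applies. For (c), let $(v,t,c,s)$ be the center of $B_1$. The point $(v,\varphi(v))$ is feasible, its value is less than $t$, and $|\varphi(v)-c|^2<s$. For a recovery sequence $(v_\nu,z_\nu)$ and large $\nu$, we thus have $f_\nu(v_\nu,z_\nu)<t$ and $|z_\nu-c|^2<s$, with $(v_\nu,t,c,s)$ interior to $B_1$. Since $f_\nu$ is continuous and its pieces are dense in its domain, a small displacement puts $(v_\nu,z_\nu)$ in a piece and preserves these properties.

Fix such a $\nu$, and for each frame fix the objects in (c). By Sard's theorem we can choose $\eta$ and $a\neq0$ so that, for all these frames at once,

- $0<\eta_j<A_j(w_1,z^*)$ for every $j$;
- $\eta_J$ is a regular value of $z\mapsto(A_j(w_1,z))_{j\in J}$ for every $J$;
- $(\eta_J,a)$ is a regular value of $\Phi_{J,w_1}$ for every $J$.

The sets (5.3) and their polynomials are now determined. From here on we work with the frame that (4.1) provides for these polynomials, and with its piece from (c).

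*The count.* Minimize $a\cdot z$ over the nonempty compact set

$$\{z\in C(w_1)\mid A_j(w_1,z)\ge\eta_j,\ j=0,\dots,b\}.$$

By (b), this set lies in the interior of $C(w_1)$. Let $J$ be the set of active indices at a minimizer, and $r=|J|$. Since $a\ne0$, we have $r\ge1$. The active gradients are independent, so $r\le k$ and Lagrange multipliers exist. For the corresponding set $X$, the fiber $X_{w_1}$ is therefore nonempty. By (a), the fibers $X_{w_\sigma}$ with $\sigma\ne1$ are empty.

The equation $\Phi_{J,w_1}(z,\lambda)=(\eta_J,a)$ has at most

$$\beta_r=\binom{k-1}{r-1}d^r(d-1)^{k-r}$$

solutions. This is the usual count of critical points, cf. [13]. To obtain it, regard $\lambda$ as a point of complex projective space. Consider the $r$ equations $A_j=\eta_j$, together with the $k-1$ equations stating that $\sum\lambda_j\nabla_zA_j$ is a multiple of $a$. Their bidegrees in $(z,\lambda)$ are at most $(d,0)$ and $(d-1,1)$ respectively.

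Near one of our solutions the multiple is nonzero, and there is a unique scaling of $\lambda$ that makes it $1$. Since $\Phi_{J,w_1}$ has a nonsingular Jacobian there, our solutions give distinct isolated solutions of this system. By the bihomogeneous Bézout theorem [14], their number is at most the coefficient of $\xi^k\zeta^{r-1}$ in $(d\xi)^r((d-1)\xi+\zeta)^{k-1}$, which is $\beta_r$.

The vector $y$ has $b+2-r$ components, each determined up to sign. Hence $X_{w_1}$ has at most $2^{b+2-r}\beta_r$ points. On the other hand, its cardinality is the sum of the Euler characteristics of all the $X_{w_\sigma}$. By (4.2) and (4.3), this is a positive multiple of $2^{\mu+2}$. Therefore

$$2^{\mu-b+1}\le d\binom{k-1}{r-1}(d/2)^{r-1}(d-1)^{k-r}.$$

The binomial theorem gives the first inequality of (5.1). If $b=0$ then $r=1$, which gives the second.

We now compare with section 3. A vertex of the unit simplex is a corner of order $n-1$, with $k=1$. In view of (3.3),

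(5.4) *a linear or quadratic program over the unit simplex of $R^n$ has e-degree exactly $2^n$.*

For a linear program in standard form with $k\geq1$ independent equations, a nondegenerate vertex is a corner of order $n-k$. The bounds $2^{n/k-1}$ and $2^{n/k+2}$ of the introduction then follow from (5.1) and (3.1).

More generally, suppose that the problem in (3.1) has a corner of order $m$. Then the least $d$ for which $f$ is an e-limit of functions of type $(b,d)$ satisfies

$$(5.5)\qquad \tfrac23\,2^{(m-b+1)/k}\le d\le2^{\lceil(m-b)/k\rceil+1}.$$

The two sides differ by a factor less than $6$. For $k=1$, (5.1) gives the exact value $2^{m-b+1}$, so each case distinction that is removed doubles the degree. We have not determined the exact value for general $k$.

If there are no equations, one may add a variable $z$, the equation $z=0$ and the term $\nu z^2$. Then (5.1) with $d=2$ gives $b\ge\mu$, in agreement with Rabin's bound [6].

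## 6. SLACK VARIABLES

In this section and the next, (1.1) has polynomial data, no equations, and a corner of order $m\ge1$. Let $d_{\inf}(\kappa)$ be the least $d\ge2$ for which there are polynomials $F_\nu(x,z)$, $z\in R^\kappa$, of bounded total degree and of degree at most $d$ in $z$, such that $\inf_zF_\nu(\cdot,z)\to_e f$. Then for $\kappa\geq1$,

$$(6.1)\qquad 2^{(m+1)/\kappa}\le d_{\inf}(\kappa)\le2^{\lceil m/\kappa\rceil+1},\qquad\text{and in particular}\quad d_{\inf}(1)=2^{m+1}.$$

For the upper bound, distribute the $-g_i$ among $\kappa$ vectors $U_j$ of length $q=\lceil m/\kappa\rceil$, and take

$$g_0(x)+\varepsilon_{q+1}^{-1}\sum_j p^\varepsilon(z_j,U_j(x))^2.$$

Its infimum in $z$ is at least $g_0$, and equals $g_0$ on $S$ by (2.3). By (2.4), it tends to $+\infty$ along sequences with an infeasible limit.

For the lower bound, we turn the slack variables into equations. Let $x^1,x^2,\dots$ be dense in $S$. Choose $x^i_\nu\to x^i$ and $z^i_\nu$ with $\limsup_\nu F_\nu(x^i_\nu,z^i_\nu)\le g_0(x^i)$. Take $R_\nu>\nu\max_{i\le\nu}|z^i_\nu|$, and put

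$$\tilde F_\nu(x,z)=F_\nu(x,R_\nu z)+\nu|z|^2 .$$

These polynomials e-converge to the function that equals $f(x)$ for $z=0$ and $+\infty$ otherwise. The liminf inequality follows from $\tilde F_\nu(x,z)\ge\inf F_\nu(x,\cdot)+\nu|z|^2$. The points $(x^i_\nu,z^i_\nu/R_\nu)$ are recovery sequences at the $(x^i,0)$, which suffices because the e-limit superior is l.sc. and $g_0$ is continuous. Now (5.1) gives $d(d-1)^{\kappa-1}\ge2^{m+1}$, and (6.1) follows.

The classical method uses one squared slack variable for each inequality, and has $d=4$. The last inequality shows that every scheme of the present kind with $d=4$ needs more than $0.63\,m$ slack variables.

## 7. MULTIPLIERS

The situation is quite different when the auxiliary variables are maximized. Let $d_{\sup}(\kappa)$ be the least $d\ge2$ for which there are polynomials $H_\nu(x,y)$, $y\in R^\kappa$, of bounded total degree and of degree at most $d$ in $y$, such that $\sup_yH_\nu(\cdot,y)\to_e f$. This is a condition on the primal functions only, and we do not ask that the $H_\nu$ have saddle points. For $\kappa\geq1$, let $r$ be the least integer with $\binom{r+\kappa}{\kappa}\ge m+1$. Then

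$$(7.1)\qquad r\le d_{\sup}(\kappa)\le2r,\qquad\text{and}\qquad d_{\sup}(1)=2m .$$

For the upper bounds, note that the polynomials of degree at most $r$ on $R^\kappa$ form a space of dimension at least $m+1$. So there are points $y^0,\dots,y^m$ and polynomials $\Lambda_1,\dots,\Lambda_m$ in that space with $\Lambda_i(y^j)=\delta_{ij}$. Let

$$H_\nu(x,y)=g_0(x)+\nu\sum_{i=1}^m\Lambda_i(y)^2g_i(x).$$

The supremum in $y$ equals $g_0$ on $S$, and is everywhere at least $g_0+\nu\max(0,g_1,\dots,g_m)$. It therefore e-converges to $f$. When $\kappa=1$, we have $r=m$.

For the lower bounds, apply section 4 to $w=(x,t)$ and the $m+1$ functions $-g_1,\dots,-g_m$, $t-g_0$. Put $T(w,y)=t-H_\nu(x,y)$. Given any finite list of frames, the definition of e-convergence shows that for large $\nu$ each frame contains points $w_\sigma\in B_\sigma$ such that

(7.2) *$T(w_1,\cdot)$ is positive everywhere, while $T(w_\sigma,\cdot)$ takes a negative value for each $\sigma\neq1$.*

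In both arguments below, the number and degrees of the polynomials involved are bounded independently of $\nu$. We may thus fix first the list in (4.1), then $\nu$, and then the frame.

Let $M=\binom{d+\kappa}{\kappa}$. The nonnegative polynomials of degree at most $d$ on $R^\kappa$ form a semialgebraic subset of $R^M$. Membership in this set is decided by the signs of finitely many fixed polynomials. Substitute in these the coefficients of $T(w,\cdot)$, and apply (4.1) to the nonzero polynomials in $w$ that result.

By (7.2), no $\sigma\ne1$ lies in the kernel of all their characters. Hence $m+1$ of the characters are independent, and the corresponding polynomials are algebraically independent. Since they are polynomials in the $M$ coefficients of $T$, we get $M\ge m+1$, that is, $d\ge r$.

Finally, let $\kappa=1$. Form the Sturm sequence $T_0=T$, $T_1=\partial T/\partial y,\dots$ over the field of rational functions of $w$, stopping at the last nonzero term. Let $c_i$ be the leading coefficient of $T_i$. The Euclidean algorithm takes a bounded number of operations, so the $c_i$ have numerators and denominators of bounded degree. We apply (4.1) to these.

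None of them vanishes on the frame. Hence the sequence specializes at each $w_\sigma$ to the Sturm sequence of $T(w_\sigma,\cdot)$, with the same degrees. By Sturm's theorem, the number of distinct real roots of $T(w_\sigma,\cdot)$ is

$$N(\sigma)=\sum\operatorname{sgn}\,(c_{i-1}c_i)(w_\sigma),$$

where the sum runs over the $i$ for which $\deg T_{i-1}-\deg T_i$ is odd. Thus $N$ is a sum of at most $d$ terms, each of which is plus or minus a character.

By (7.2) we have $c_0(w_1)>0$, so $\sigma\mapsto\operatorname{sgn}c_0(w_\sigma)$ is a character. Its kernel $G_0$ has at least $2^m$ elements. For $\sigma\in G_0$ other than $1$, the polynomial $T(w_\sigma,\cdot)$ has a positive leading coefficient and takes a negative value, so $N(\sigma)>0$. But $N(1)=0$.

The characters that occur in $N$ therefore have no common kernel element in $G_0$ other than $1$, and so $m$ of them are independent. Choose $\sigma$ at which the corresponding $m$ terms all equal $-1$. Then

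$$0\le N(\sigma)\le(d-m)-m,$$

which gives $d\ge2m$ and completes the proof of (7.1).
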